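# Exact Pattern Maximum Likelihood Is Not Computable

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Pattern maximum likelihood (PML) estimates the probability multiset of a source by maximizing, over all alphabets, the probability of the observed pattern. Given a bound on the alphabet size, the maximization can be carried out by algebraic elimination, and it is known that a PML distribution of a nontrivial pattern has finitely many discrete probabilities. We show that nevertheless no algorithm decides whether a given finite rational distribution is a PML distribution of a given pattern. Consequently, PML distributions cannot be computed exactly, their number of discrete probabilities is not bounded by any computable function of the pattern length, and the stopping assumption of Acharya, Das, Orlitsky, and Pan is false, as is every version of it with a computable look-ahead. The proof encodes an arbitrary Diophantine equation in the likelihood of a single pattern.**

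## I. INTRODUCTION

The *pattern* of a sequence is obtained by numbering its symbols as they first appear. For example, *banana* has pattern 123232. A *PML distribution* of a pattern is one under which an *i.i.d.* sample is most likely to have that pattern [1]. It yields sample-optimal estimates of several symmetric properties [2], and for length-$n$ patterns its likelihood can be approximated in polynomial time within a factor $\exp(O(\sqrt n\log n))$ [3].

Acharya, Das, Orlitsky, and Pan [4] proposed finding PML distributions exactly by elimination. Their method needs a bound on the alphabet size. The number of discrete probabilities of a nontrivial pattern is always finite [1], and explicit bounds are known when at most one symbol appears exactly once [1], [5]. In [4] a bound is derived for the pattern 1112234. For other patterns the authors enlarge the alphabet until the likelihood stops increasing, and assume that this gives the optimum (their assumption A2).

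We show that the missing bound cannot be supplied. It is undecidable whether a given distribution is a PML distribution of a given pattern. Hence no computable alphabet bound or stopping rule exists, and no other exact method can work for all patterns.

The closest earlier results concern inequalities with freely chosen signed coefficients. Undecidability was proved for graph densities by Hatami and Norine [6], for symmetric functions in several groups of variables by Acevedo, Blekherman, Debus, and Riener [7], and for one group by Debus and Schabert [8]. We start from a homogeneous variant of the last result. A pattern probability, however, is a *single* monomial symmetric function, and only its integer exponents can be chosen. Our main task is to make it imitate a given symmetric function $f$. We construct a pattern and a distribution such that adding small probabilities $z_1,z_2,\ldots$, and readjusting the others, changes the likelihood by a positive multiple of $f(z)$ to leading order. All lower-order terms must cancel exactly, and all distant competitors must lose.

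Section III states this result and derives its consequences. Section IV proves it in a model where large multiplicities are censored and some parameters are real. Section V realizes the model as a limit of patterns, and Section VI achieves the cancellations with integer data. Our patterns are extremely long. The results concern exact optimization, and do not affect approximation algorithms or the short patterns tabulated in [4].

## II. NOTATION

### A. Patterns

A pattern $\overline\psi$ has length $n$ and $m$ distinct symbols, with multiplicities $\mu_1,\ldots,\mu_m$. The *prevalence* $\varphi_a$ is the number of symbols of multiplicity $a$. For a finite vector $x\ge0$ of *atoms*, let

$$Z(x)=\sum_{i_1,\ldots,i_m\text{ distinct}}x_{i_1}^{\mu_1}\cdots x_{i_m}^{\mu_m}.$$

We write $|\cdot|$ for the $\ell_1$ norm, and call $|x|$ the *mass*. The distribution $P$ proportional to $x$ has $P(\overline\psi)=Z(x)/|x|^n$.

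As in [1], we also allow summable infinite vectors with an additional continuous mass $q\ge0$, and call all these *configurations*. Configurations converge if their sorted atoms and total masses do. Those of mass at most a constant form a compact set, on which finite vectors are dense and power sums are continuous. Our estimates extend to them by continuity, with $\sum F(x_i)$ including $qF'(0)$.

### B. PML distribution

Let $\widehat P(\overline\psi)$ be the maximum of $P(\overline\psi)$ over all distributions, and $\widehat P^k(\overline\psi)$ the maximum over those supported on at most $k$ symbols. Then $\widehat P(\overline\psi)=\sup_k\widehat P^k(\overline\psi)$.

By homogeneity, maximizing $P(\overline\psi)$ amounts to maximizing $e^{-|x|}Z(x)$. Choose a monomial of $Z$ with probability proportional to its value, and let $X_i$ be the exponent of $x_i$ in it. Stationarity in $x_i>0$ means $x_i=EX_i$.

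**Lemma 1.** *Let $F$ be $e^{-|x|}$ times a symmetric polynomial with nonnegative coefficients. If $F>0$ is stationary in $x_1\ge x_2>0$ and $E(X_1-X_2)^2<2x_2$, then $x_1=x_2$, and $\log F$ has negative second derivative in the direction $e_1-e_2$.*

*Proof:* Let $D=|X_1-X_2|$. Given the unordered pair of exponents, the larger belongs to $x_1$ with odds $(x_1/x_2)^D$. Hence

$$x_1-x_2=E\Big[D\tanh\Big(\frac D2\log\frac{x_1}{x_2}\Big)\Big]\le \frac{ED^2}{2x_2}(x_1-x_2),$$

so $x_1=x_2$. In logarithmic coordinates the second derivative is $ED^2-2x_1$. ∎

### C. Jets

Fix $R\ge4$. We consider functions $F(y,z)$, where $y$ has fixed length, $z$ has any length, and $F$ is symmetric in $z$ and unchanged by appending zeros to it. Let $t_j=\sum_i z_i^j$. The *jet* of $F$ is its Taylor polynomial of degree $R$ at the origin. It is a polynomial in $y$ and $t=(t_1,\ldots,t_R)$, where $y_i$ has *weight* 1 and $t_j$ has weight $j$. We write $\equiv$ for equality modulo terms of weight above $R$. *Degree in $t$* means ordinary degree.

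Call $f\in\mathbb Q[t]$ a *test function* if it is homogeneous of weight $R-1$ and divisible by $t_1^3$. Write $f\le0$ if $f$ is nonpositive for every finite $z\ge0$. Put $T=f-t_1^R$.

Given an integer $N\geq 1$, a jet $F$ with $F(0)>0$ is *adapted* if

$$F\equiv \xi_0e^{T(t)/N}-\sum_{i,k}(y_i-Y_i(t))(y_k-Y_k(t))\,Q_{ik}(y,t)\tag{1}$$

for a number $\xi_0$ and polynomials $Y_i,Q_{ik}$ with $Y_i(0)=0$. This property is invariant under analytic changes of the coordinates $y$ that fix the origin.

Suppose that $\ell=N\log F$ has a nonsingular Hessian in $y$. Let $J(\ell)$ be the pair consisting of $\nabla_y\ell(0)$ and the jet in $t$ of the critical value, over $y$ near $0$, of $\ell-\ell(0)-\nabla_y\ell(0)\cdot y$. It is a smooth function of the jet of $\ell$. Expanding around the critical point $Y(t)$ shows that $F$ is adapted if and only if $J(\ell)=(0,T)$.

**Lemma 2.** *Let $f\le0$. Suppose that $\ell$ is real at real points, and holomorphic and bounded by $C$ for $|y|,|z|<\delta$ and every length of $z$. Suppose that its Hessian in $y$ at $0$ is at most $-I/C$, and that $J(\ell)=(0,T)$. Then*

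$$\ell(y,z)\le\ell(0)-c(|y|+t_1)^R$$

*for real $y$ and $z\ge0$ with $|y|+t_1<c$. Here $c>0$ depends only on $C,\delta,T$ and the length of $y$.*

*Proof:* Cauchy's estimates bound the jet, and bound the Taylor remainder by $O((|y|+t_1)^{R+1})$. Also $Y(t)=O(t_1)$. Expanding around $Y(t)$,

$$\ell-\ell(0)\le T(t)-c'|y-Y|^2+O\big((|y-Y|+t_1)^{R+1}\big),$$

and $T\le-t_1^R$. ∎

## III. UNDECIDABILITY OF PML

Sections IV–VI prove the following theorem.

**Theorem 3.** *For every test function $f\le0$ there are a pattern $\overline\psi$, a finite positive rational vector $x$, a rational $c>0$, and a vector $Y(t)$ of rational polynomials with $Y(0)=0$, such that:*

1. *the distribution $P$ proportional to $x$ is a PML distribution of $\overline\psi$;*
2. *the distribution $P_z$ proportional to $(x+Y(t),z)$ satisfies $P_z(\overline\psi)=P(\overline\psi)(1+cf(t))$ modulo terms of weight at least $R$.*

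The next lemma is a variant of [8, Theorem 2.2]. We prove the form that we need.

**Lemma 4.** *The set of test functions $f\le0$, with $R$ arbitrary, is not recursively enumerable.*

*Proof:* The set of $G\in\mathbb Z[k_1,\ldots,k_r]$ with no zero in positive integers is not recursively enumerable [9]. Given $G$, let $E(k)=k_1\cdots k_r(G(k)^2-1)$. Then $E\ge0$ on all nonnegative integer vectors exactly when $G$ has no such zero.

For a finite vector $u\ge0$, put

$$\alpha=\sum_iu_i,\qquad\beta=\sum_iu_i\prod_{l=1}^r(u_i-l)^2,\qquad\kappa_l=\sum_iL_l(u_i),$$

where $L_1,\ldots,L_r$ are the Lagrange polynomials of the points $1,\ldots,r$ for the nodes $0,\ldots,r$. Let $k_l\le2\alpha$ count the $u_i$ with $|u_i-l|<\frac12$. For $v\ge0$,

$$\big|L_l(v)-\mathbf 1_{|v-l|<1/2}\big|\le Cv\prod_{j=1}^r|v-j|.$$

Cauchy–Schwarz gives $|\kappa_l-k_l|\le C\sqrt{\alpha\beta}$. We can therefore compute an integer $C'$ for which

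$$F_0(u):=E(\kappa)+\tfrac12+C'\beta(1+\alpha+\beta)^{C'}\ge E(k).$$

If $G$ has no positive integer zero, then $F_0\ge0$. If $k$ is such a zero, then $F_0<0$ at the vector with $k_l$ entries equal to $l$.

To homogenize, let

$$\alpha_1(z)=\sum_{|I|=r}\ \prod_{i\in I}z_i\prod_{i<j\text{ in }I}(z_i-z_j)^2,$$

and let $\alpha_2$ be the same sum with the extra factor $\sum_{i\in I}z_i/(1+\cdots+r)$. Both are positive when $z$ has at least $r$ distinct positive entries, and they are equal at the vector just described. For $e$ large, $f=-t_1^3\alpha_2^eF_0(z\alpha_1/\alpha_2)$ is a test function. Vectors with fewer distinct entries are handled by appending small entries and using continuity. So $f\le0$ exactly when $G$ has no positive integer zero. ∎

**Theorem 5.** *The set of pairs $(\overline\psi,P)$, where $P$ is a finite rational distribution and a PML distribution of $\overline\psi$, is not recursively enumerable. In particular, it is undecidable.*

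*Proof:* Condition 2 of Theorem 3 is a finite identity that can be checked. Conditions 1 and 2 together imply $f\le0$: if $f(z)>0$, then $P_{\epsilon z}(\overline\psi)>P(\overline\psi)$ for small $\epsilon$. By Theorem 3, therefore, $f\le0$ if and only if some $(\overline\psi,x,c,Y)$ satisfies both. An enumeration of the pairs would give an enumeration of the test functions $f\le0$, contrary to Lemma 4. ∎

**Corollary 6.**

1. *No algorithm decides, given $\overline\psi$ and a rational $\tau$, whether $\widehat P(\overline\psi)\le\tau$. No algorithm outputs a PML distribution of every pattern as a finite list of algebraic numbers.*
2. *There is no computable $B$ such that every length-$n$ pattern has a PML distribution with at most $B(n)$ discrete probabilities.*
3. *For every computable $B$ there are $\overline\psi$ and $k\ge m$ with*
$$\widehat P^k(\overline\psi)=\widehat P^{k+B(n,k)}(\overline\psi)<\widehat P(\overline\psi).$$
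*In particular, assumption A2 of [4], that $\widehat P^k(\overline\psi)$ increases strictly until the optimal alphabet size is reached, is false.*

*Proof:* Part 1 follows from Theorem 5 with $\tau=P(\overline\psi)$. Maximization over a bounded number of atoms and a continuous part is decidable by Tarski's theorem [10], which gives part 2. If part 3 failed, a distribution $P$ on $k\ge m$ symbols would be a PML distribution exactly when $P(\overline\psi)=\widehat P^{k+B(n,k)}(\overline\psi)$, which is again decidable. ∎

Brown and Sidorenko [11] showed that the inducibility of a complete multipartite graph is attained on complete multipartite graphs. For part sizes $\mu_i$ it thus equals $n!\,\widehat P(\overline\psi)/(\prod\mu_i!\prod\varphi_a!)$. So comparing the inducibility of a complete multipartite graph with a rational number is also undecidable.

## IV. A MODEL WITH CENSORED MULTIPLICITIES

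Fix a test function $f\le0$ for the rest of the paper.

### A. The model

A model consists of a set $\mathcal A\supseteq\{0,\ldots,R\}$ of $L$ nonnegative integers with maximum $A_0$, prevalences $\varphi_a$ for $a\in\mathcal A\setminus\{0\}$, and a polynomial $h$ with nonnegative coefficients that is divisible by $u^{A_0+1}$. Define

$$\Lambda_j(x)=[\zeta^\varphi\zeta_*^j]\prod_ie^{-x_i}\Big(1+\sum_{a\in\mathcal A\setminus\{0\}}\zeta_a\frac{x_i^a}{a!}+\zeta_*h(x_i)\Big).$$

Thus $j$ symbols have unspecified multiplicities above $A_0$, weighted by $h$. Put

$$H(u)=\sum_{a\in\mathcal A}\frac{u^a}{a!}+h(u),\qquad g(u)=e^{-u}H(u).$$

Let an atom $u$ choose a *category* in $\mathcal A\cup\{*\}$ with probability proportional to its term in $H(u)$. Omitting category $0$, let $\omega(u)\in\mathbb R^L$ and $\Gamma(u)$ be the mean and covariance of the indicator vector of this choice. Then

$$\Lambda_j(x)=p_j(x)\prod_i g(x_i),$$

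where $p_j(x)$ is the probability that independent choices give the counts $(\varphi,j)$. The function $g$ will confine the atoms, as the gradient function does in Lindsay's theory of mixture likelihoods [12].

**Lemma 7.** *For every sufficiently large $L$, depending on $R$, there are a model, integers $N,j_0$, and distinct nodes $w_0,\ldots,w_L>0$ with the following properties. Let $x^*$ consist of $N$ copies of $w_0$ (the cluster) and one copy of each of $w_1,\ldots,w_L$ (the controls).*

*(a) The pair $(x^*,j_0)$ is the unique maximizer of $\Lambda_j(x)$ over all configurations and all $j\ge0$.*

*(b) The Hessian of $\log\Lambda_{j_0}$ in the $N+L$ atoms is negative definite at $x^*$.*

*(c) Move the cluster to $w_0+y_0$ and the controls to $w_l+y_l$, and add atoms $z$. Then $J(N\log\Lambda_{j_0})=(0,T)$. Moreover, $J$ is a submersion there as a function of the degree-$R$ Taylor polynomials of $h$ at the nodes.*

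*(d) We have $g(u)-ue^{-u}/2<1$ for $u>0$. The coefficients of $h$ are positive in degrees $A_0+1,\ldots,A$, where $A=\deg h\ge A_0+(R+1)(L+1)$. Also $j_0>L$, and $\varphi_a\ge R$ for $0\le a\le R$, where $\varphi_0:=N+L-j_0-\sum_{a\in\mathcal A\setminus\{0\}}\varphi_a$.*

Halving the $\zeta_a$ gives

$$\sum_j\Lambda_j(x)\le2^{\sum_{a\ge1}\varphi_a}\prod_i\tilde g(x_i),\qquad \tilde g=g-\frac{e^{-u}}2\sum_{a\in\mathcal A\setminus\{0\}}\frac{u^a}{a!}.\tag{2}$$

Under (d), $\tilde g(u)\le e^{-cu}$ for some $c>0$. For bounded mass, $\Lambda_j\le C^j/j!$. Hence (d) makes the positive superlevel sets of $(x,j)\mapsto\Lambda_j(x)$ compact.

### B. Exponents and nodes

The controls will offset the effect of $z$ on the expected counts. We need them to move in sufficiently many directions.

**Lemma 8.** *For large $L$ there is a set $\mathcal A$ such that, for $(w_1,\ldots,w_L)$ outside a proper algebraic set, the system*

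$$\sum_l\delta_l\,(e^{-u}u^a)'(w_l)+\sum_{j=1}^Rt_j\,[u^j](e^{-u}u^a)=0,\qquad a\in\mathcal A,\tag{3}$$

*has a unique solution $\delta(t)$, and for each $2\le i\le R$ the powers $\delta_l(t)^i$ span the forms of degree $i$ in $t$.*

*Proof:* Absorb $e^{-w_l}$ into $\delta_l$. The rows of the system become $((a-w_l)w_l^{a-1})_l$. Both conditions are Zariski open in $w$, so one complex $w$ suffices. Take $w_l=e^{2\pi \mathrm i\vartheta_l}$, with $1,\vartheta_1,\ldots,\vartheta_L$ rationally independent.

The $R+1$ rows with $a\le R$ are independent. In these rows, the second sum of (3) ranges bijectively over the hyperplane annihilated by $(1/a!)_{a\le R}$. The same combination of the rows is $-(w_l^R/R!)_l$. In the other rows the second sum vanishes.

Temporarily replace the other rows by arbitrary vectors. Their kernel can be any complement to the kernel of the first $R+1$ rows, and $\delta(t)$ ranges over its intersection with $\{\sum\delta_lw_l^R=0\}$. This intersection can be a generic $R$-dimensional subspace of that hyperplane. Then $\delta_1,\ldots,\delta_{L-1}$ are generic linear forms, whose powers span once $L>\binom{2R-1}R$.

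So the conditions hold on a nonempty Zariski open set of matrices, which contains a matrix with all entries of modulus one. By Kronecker's theorem, the actual rows, divided by $a$, accumulate at every vector with such entries as $a\to\infty$. Choose the exponents accordingly. ∎

**Lemma 9.** *For all sufficiently large distinct nodes there is a polynomial $h_0$, with positive coefficients in degrees $A_0+1,\ldots,A$, whose function $g_0$ has these properties. The difference $1-g_0$ is $O(u^{R+1})$ at $0$, has zeros of order exactly $2$ at $w_0$ and $2R$ at each other node, and is positive elsewhere on $(0,\infty)$. The degree $A$ can be arbitrarily large, and $h_0$ is locally analytic in the nodes.*

*Proof:* Let

$$\Pi_0=(1-u/w_0)^2\prod_{l\ge1}(1-u/w_l)^{2R},\qquad G=\sum_{a\le A_0,\ a\notin\mathcal A}\frac{u^a}{a!}.$$

Let $U$ be the truncation of $G/\Pi_0$ at degree $A_0$. It has nonnegative coefficients and is divisible by $u^{R+1}$. The polynomial $\Pi_0U$ agrees with $G$ through degree $A_0$, and its other coefficients tend to zero as the nodes grow.

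Let $H_1$ be the Hermite interpolant of $e^u$ at the zeros of $u^{A'}\Pi_0$. Its coefficients are $1/a!$ for $a<A'$. The remaining ones are $1/a!+O(1/(A'+\deg\Pi_0)!)$, and so are positive for large $A'$. By the interpolation error formula, $(e^u-H_1)/(u^{A'}\Pi_0)$ is positive. Take $H_0=H_1-\Pi_0U$, and let $h_0$ be its part of degree above $A_0$. ∎

Fix such nodes $w^\circ$ satisfying Lemma 8. Avoiding a null set, we also require that each of the following two families be rationally independent:

$$\{1\}\cup\{e^{-w_0}w_0^a:a\in\mathcal A\},\qquad\{w_l^2(w_l-w_0)^2e^{-w_l}:l\ge1\}.\tag{4}$$

### C. An expansion

Keep $w_0$ fixed and let the other nodes vary near $w^\circ$. Take $h=h_0+\eta/N$, where $\eta$ has degree at most $A$ and bounded coefficients. Let $\varphi_a=N\omega_a(w_0)+O(1)$. Since $\Lambda_j$ decreases in any atom above $A$, we consider only atoms in $[0,A]$. Put

$$d=\sum_i\omega(x_i)-(\varphi,j),\qquad r=1+|d|,\qquad\Gamma_0=\Gamma(w_0),$$

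$$\langle d,d'\rangle=d^{\top}\Gamma_0^{-1}d',\qquad\|d\|^2=\langle d,d\rangle,\qquad\tau(u)=\tfrac12\operatorname{tr}(\Gamma_0^{-1}\Gamma(u)).$$

The next lemma is a local Edgeworth expansion with the uniformity that we need.

**Lemma 10.** *For every $F\in C^2[0,A]$ with $F(0)=0$,*

$$\sum_iF(x_i)=NF(w_0)+O(r\|F\|_{C^2}).\tag{5}$$

*If $r\le2\sqrt N\log N$, then*

$$\frac{p_j(x)}{C_N}=e^{-\|d\|^2/2N}+\frac{b\cdot d-\sum_i\tau(x_i)+N\tau(w_0)}N+O\Big(\frac{r^2}{N^{3/2}}\Big).\tag{6}$$

*Here $C_N\asymp N^{-L/2}$ depends only on $N$ and $\omega(w_0)$, and $b$ is a smooth function of $\omega(w_0)$.*

*Proof:* Equation (5) holds for $\omega_1,\omega_2,\omega_3$ by the definition of $d$. Subtract from $F$ a combination of $\omega_1,\omega_2$ with the same value and derivative at $w_0$. The remainder is at most $C\|F\|_{C^2}\,u(u-w_0)^2/H(u)$ in modulus. This last function is a combination of $\omega_1,\omega_2,\omega_3$ and vanishes at $w_0$. This proves (5).

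For (6), use Fourier inversion over $\theta\in[-\pi,\pi]^L$. By (5), at least $N/2$ atoms lie near $w_0$, so the integrand is exponentially small outside a small fixed ball. Let $\kappa(\theta)=-\frac12\theta^\top\Gamma_0\theta+\kappa_3(\theta)+O(|\theta|^4)$ be the centered log characteristic function of the atom $w_0$, with $\kappa_3$ cubic. Inside the ball, (5) shows that the integrand is $\exp(N\kappa+\mathrm id\cdot\theta+\varrho)$, where

$$\varrho=-\tfrac12\theta^\top\Big(\sum_i\Gamma(x_i)-N\Gamma_0\Big)\theta+O(r|\theta|^3)=O(r|\theta|^2).$$

Let $C_N$ be the contribution of $e^{N\kappa}$ alone. It is the Gaussian integral times $1+O(1/N)$. The contribution of $e^\varrho-1$ is the trace term in (6), with relative error $O(r^2N^{-3/2})$. In the remaining term $e^{N\kappa}(e^{\mathrm id\cdot\theta}-1)$, substitute

$$e^{N\kappa}=e^{-N\theta^\top\Gamma_0\theta/2}(1+N\kappa_3)+O\big((N|\theta|^4+N^2|\theta|^6)e^{-cN|\theta|^2}\big).$$

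The first summand gives $e^{-\|d\|^2/2N}-1$, the second gives $b\cdot d/N$, and the errors are again $O(r^2N^{-3/2})$. ∎

From now on $\omega,\tau,b$ and the inner product refer to $h_0$, while $d$ still refers to $h$. By (5), this changes our sums only by constants and $O(r/N)$. Choose $\beta\in\mathbb R^L$, supported on categories $1,\ldots,R$, with $\tau-\beta\cdot\omega=O(u^{R+1})$. Put

$$V=\eta/H_0-\tau+\beta\cdot\omega,\qquad d_0=\Gamma_0(b-\beta).$$

For bounded $r$, Lemma 10 gives

$$N\log\Lambda_j(x)=\text{const}+N\sum_i\log g_0(x_i)+\sum_iV(x_i)-\tfrac12\|d-d_0\|^2+o(1).\tag{7}$$

The constant does not depend on $x$ or $j$, because $\beta_*=0$.

We have $V=O(u^{R+1})$, and through $\eta$ we can prescribe the degree-$R$ Taylor polynomials of $V$ at the nodes. We always take $V(w_l)=0$ for $0\le l\le L$, which fixes $\eta(w_0)$. By (4) and Kronecker's theorem, we can choose a sequence $N\to\infty$ and integers $(\varphi,j_0)$ such that, for the nodes $w^\circ$, the value of $d$ at $(x^*,j_0)$ tends to $d_0$.

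### D. Proof of Lemma 7

Property (d) holds for large $N$, since $g_0\le1$, $\eta=O(u)$ at $0$, and all prevalences are of order $N$.

*The local jet.* Put the cluster at $w_0+s/N$ and the controls at $w_l+y_l$, and add atoms $z$. Let $\ell_N$ be $N\log\Lambda_{j_0}$, minus the constant in (7), minus the terms $N\log g_0$ of the controls and of $z$. The latter terms have zero jet, and are nonpositive for real nonnegative atoms. By (7), $\ell_N$ tends to

$$\ell_\infty=\tfrac12g_0''(w_0)s^2+V'(w_0)s+\sum_lV(w_l+y_l)+\sum_iV(z_i)-\tfrac12\|D\|^2,$$

$$D=s\,\omega'(w_0)+\sum_l\big(\omega(w_l+y_l)-\omega(w_l^\circ)\big)+\sum_i\omega(z_i).$$

The convergence is uniform on a fixed complex neighborhood of $(s,y,z)=0$ and of the parameters, for every length of $z$. Indeed, the Fourier integrand is still exponentially small away from $\theta=0$. Near $\theta=0$ it is $e^{N\kappa}$ times the exponential of a bounded holomorphic function, so the proof of (6) applies. Hence derivatives converge too.

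Take $w=w^\circ$ and $V'=V''=0$ at all nodes. By Lemma 8, the vectors $\omega'(w_l)$, $l\ge1$, form a basis. Since also $g_0''(w_0)<0$, the Hessian of $\ell_\infty$ in $(s,y)$ is negative definite. By (3), the critical point is $(0,\delta(t))$ to first order, and the critical value has no terms of degree at most 2 in $t$.

For $i\ge3$, adding $\epsilon y_l^i$ changes the critical value by $\epsilon\delta_l(t)^i$ plus terms of higher degree. For $i=2$ the same holds to first order in $\epsilon$. The polynomial $T$ has no terms of degree at most 2. So by Lemma 8 we can choose the $V^{(i)}(w_l)$, successively for $i=3,\ldots,R$, to get $J(\ell_\infty)=(0,T)$.

At this point $J(\ell_\infty)$ is a submersion in the parameters, with a block triangular derivative:

- The $V^{(i)}(w_l)$ with $i\ge2$ control the terms of degree at least 2 in $t$.
- The $V'(w_l)$ control the gradient in $(s,y)$.
- The nodes control the terms linear in $t$. The coefficient of $t_j$ is $-\langle D(0),[u^j]\omega\rangle$, and the $\omega'(w_l)$ form a basis.

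By the implicit function theorem, for large $N$ there are parameters, converging to those just chosen, with $J(\ell_N)=(0,T)$. We use these from now on.

*Submersion in $h$ alone.* Let $\eta_l$ be a polynomial divisible by $u^{A_0+1}$ that agrees with $H_0$ through order $R$ at $w_l$, and vanishes through order $R$ at the other nodes. Differentiate along $h+\epsilon\eta_l$ at $\epsilon=0$.

The derivative of $N\log g(w_l+y_l)$ has jet $N+O(1)$, and the constant is irrelevant. The cluster's terms $N\log g$ contribute $o(1)$. The complex expansion of $p_{j_0}$ remains valid, since $h$ is unchanged through order $R$ at $w_0$. Hence the derivative of $J$ is bounded, and its coefficient of $t_j$ tends to $-\langle e_*-\omega(w_l),[u^j]\omega\rangle$.

The vectors $[u^j]\omega$, $j\le R$, span $e_1,\ldots,e_R$, and

$$\langle e_*-\omega(w_l),e_a\rangle=e^{w_0-w_l}\big(1-(w_l/w_0)^a\big),\qquad1\le a\le R.$$

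This matrix has rank $R$, since $L>R$. So the directions $\eta_l$ can replace the nodes in the third item above. This proves (c).

*Global optimality.* Let $(x,j)$ be a maximizer. Since $g_0\le1$, (5) gives

$$\sum_i\log g(x_i)\le N\log g(w_0)+O(r/N).$$

At $(x^*,j_0)$, the value of $\Lambda$ is $g(w_0)^NC_N(1+O(1/N))$. Bernstein's inequality gives $p_j(x)\le2\exp(-c|d|^2/(N+r))$, so $r\le2\sqrt N\log N$. Now (6) gives

$$e^{-\|d\|^2/2N}\ge1-O(r/N+r^2N^{-3/2}),$$

which forces $r=O(1)$.

By (7), $\sum\log g_0(x_i)\ge-O(1/N)$. So every atom is within $o(1)$ of $0$ or of a node, and the atoms near $w_0$ satisfy $\sum(x_i-w_0)^2=O(1/N)$. Let $n_l$ count the atoms near $w_l$, let $s=\sum(x_i-w_0)$ over those near $w_0$, and let $q$ be the mass near $0$. By (5), the numbers $n_0-N$, $n_1,\ldots,n_L$, $s$ and $q$ are bounded. Hence $\sum V(x_i)\to0$, and comparison with $x^*$ in (7) gives $d\to d_0$. Every subsequential limit therefore satisfies, at the nodes $w^\circ$,

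$$\sum_{l\ge1}(n_l-1)\omega(w_l)+(n_0-N)\omega(w_0)+s\,\omega'(w_0)+q\,\omega'(0)=(j-j_0)e_*.$$

Apply the linear combinations of coordinates $1,\ldots,4$ that correspond to $e^{-u}$ times

$$u^2(u-w_0)^2,\qquad u(u-w_0)^2,\qquad u(u-w_0),\qquad u.$$

The first gives $n_l=1$ for $l\geq1$, by (4). The others give in turn $q=0$, $s=0$ and $n_0=N$. Then $j=j_0$.

Take two atoms near $w_0$, and apply (6) to the remaining atoms. It shows that their exponents are asymptotically independent, with law proportional to the monomials of $H_0(w_0)$. This law has variance $w_0+w_0^2g_0''(w_0)<w_0$. By Lemma 1 all atoms near $w_0$ are equal. So $x$ lies in the local family, with $s,y,t_1\to0$, and Lemma 2 applied to $\ell_N$ gives $x=x^*$. This proves (a).

Finally, by symmetry the Hessian in (b) splits into the directions of the local family and the differences within the cluster. It is negative definite on the former by convergence to $\ell_\infty$, and on the latter by Lemma 1. ∎

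## V. FROM THE MODEL TO PATTERNS

Fix the model of Lemma 7. Consider patterns with the model's prevalences for $a\le A_0$ (zero outside $\mathcal A$) and largest multiplicity $\lambda$. Put

$$S(v)=\sum_{a>A_0}\varphi_av^a,\qquad\rho=\varphi_\lambda e^{-\lambda},\qquad h_\lambda(u)=S(u/\lambda)/\rho.$$

A sequence of such patterns is *admissible* if $\lambda\to\infty$ and:

- $\rho\sim\lambda^{-A_0-1/2}$, $\ \sum_{a<\lambda}\varphi_a=\lambda^{O(1)}$, and $\min_{A_0<a\le\lambda}\varphi_a\to\infty$;
- $e^{-u}|h_\lambda(u)-h(u)|=o(\min(u,1))$ uniformly on $[0,\lambda/2]$.

As $h_\lambda$ has nonnegative coefficients, it then tends to $h$ on compact subsets of $\mathbb C$.

The *candidate* consists of $S(1)-j_0$ atoms equal to $\lambda$, together with a cluster and controls at nodes that tend to those of the model. Let $F(y,z)$ be the pattern probability after moving the cluster and controls and adding $z$, as in Lemma 7(c).

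**Lemma 11.** *If the sequence is admissible and the jets of $F$ are adapted, then the normalized candidate is a PML distribution for all large $\lambda$.*

*Proof:* Up to a constant, $e^{-|x|}Z(x)$ equals

$$\mathcal L(x)=[\zeta^\varphi]\prod_ie^{-x_i}\Big(1+\sum_a\zeta_a\gamma_ax_i^a\Big),$$

where $\gamma_a=1/a!$ for $a\in\mathcal A\setminus\{0\}$ and $\gamma_a=\varphi_a/(\rho\lambda^a)$ for $a>A_0$. We may assume that all atoms are at most $\lambda$. Call an atom *large* if it is at least $\lambda/2$, and let $x'$ be the vector of the other atoms. Write the number of large atoms as $S(1)-j$.

With $\zeta_0=1$, the factor of a large atom $u$ is $\chi(u)(\zeta_\lambda+\sum_{a<\lambda}\zeta_a\pi_a(u))$, where

$$\chi(u)=(u/\lambda)^\lambda e^{\lambda-u},\qquad\pi_a(u)=\pi_a(\lambda)(\lambda/u)^{\lambda-a}.$$

Here $\varphi_\lambda\pi_a(\lambda)$ equals $\varphi_a$ for $a>A_0$, and is $O(\lambda^{-1/2})$ for $a\in\mathcal A$.

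*An upper bound.* Fix the exponents of $x'$, and suppose that $i$ of them exceed $A_0$. The large atoms must then supply a prescribed number $n_a$ of each exponent $a$, and $\sum_{a\in\mathcal A}n_a=i-j$. Let $\nu_a$ be the sum of $\pi_a$ over the large atoms. Their total weight $W$ is at most $\prod\chi\cdot\prod_{a<\lambda}\nu_a^{n_a}/n_a!$. Put

$$\pi=\sum_{A_0<a<\lambda}\pi_a+\lambda^{1/4}\sum_{a\in\mathcal A}\pi_a,\qquad \mathrm{Poi}(k;\nu)=e^{-\nu}\nu^k/k!.$$

Then, with the first product taken over the large atoms,

$$W\le\lambda^{-(i-j)/4}\prod\big(\chi e^\pi\big)\prod_{A_0<a<\lambda}\mathrm{Poi}(n_a;\nu_a).$$

On $[\lambda/2,\lambda]$ we have $\log\chi(u)\le-(\lambda-u)^2/2\lambda$ and $\pi(u)\le\pi(\lambda)(\lambda/u)^\lambda\le\lambda^{O(1)}(2/e)^\lambda$. Treating $\lambda-u\ge1$ and $\lambda-u\le1$ separately gives

$$\max(\log\chi+\pi)=\pi(\lambda)+O(\lambda\pi(\lambda)^2)=\pi(\lambda)+o(1/\varphi_\lambda).$$

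There are at most $\varphi_\lambda+\lambda^{O(1)}+i-j$ large atoms, and $\varphi_\lambda\pi(\lambda)=\sum_{A_0<a<\lambda}\varphi_a+o(1)$. Moreover, $\mathrm{Poi}(k;k)$ is log-convex in $k$, and $\mathrm{Poi}(k;k)\ge1/(e\sqrt k)$ for $k\ge1$. Hence

$$\mathrm{Poi}(n_a;\nu_a)\le \mathrm{Poi}(n_a;n_a)\le(1+\epsilon)^{\varphi_a-n_a}\mathrm{Poi}(\varphi_a;\varphi_a)$$

for some $\epsilon=o(1)$ independent of $a$. Enlarging $\epsilon$, and putting $\Omega=\prod_{A_0<a<\lambda}\varphi_a^{\varphi_a}/\varphi_a!$, we obtain

$$W\le(1+o(1))\,\Omega\,(1+\epsilon)^i\epsilon^{i-j}.\tag{8}$$

If all large atoms equal $\lambda$ and $i=j=j_0$, then $W$ is a multinomial term, and

$$W=\frac{(S(1)-j_0)!}{n_\lambda!}\prod_{A_0<a<\lambda}\frac{(\varphi_a/\varphi_\lambda)^{n_a}}{n_a!}=(1+o(1))\,\Omega.\tag{9}$$

So the candidate has $\mathcal L/\Omega\to\Lambda_{j_0}(x^*)$.

*Locating a competitor.* Suppose that the candidate is not optimal, for infinitely many $\lambda$. Let $x$ maximize $\mathcal L$ over a number of atoms that suffices to beat it. Summing (8) as in (2) bounds $\mathcal L(x)/\Omega$ by a constant times

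$$\prod_{u\in x'}\big(\tilde g(u)+o(\min(u,1))\big).$$

So $x'$ has bounded mass. Then (8) gives $\mathcal L(x)/\Omega\le\Lambda_j(x')+o(1)$, where $\Lambda_j=0$ for $j<0$. By Lemma 7(a) and compactness, $j=j_0$ for large $\lambda$, and $x'\to x^*$.

Now move one large atom into $x'$ and allow it only exponents below $\lambda$. Its total weight is at most $\lambda^{O(1)}(2/e)^\lambda$. The same summation shows that the probability that its exponent differs from $\lambda$ is exponentially small. By Lemma 1 all large atoms are equal, and their value is $\lambda(1-o(1))$. Rescale $x$ to make it $\lambda$.

With the large atoms fixed at $\lambda$, the pattern probability is a constant times

$$\mathcal L(x)\,e^{\sigma}\Big(1+\frac{\sigma}{\lambda(S(1)-j_0)}\Big)^{-n},\qquad \sigma=\sum_{u\in x'}u.$$

We have $n\sim\lambda(S(1)-j_0)$. By (8) and (9), this function, divided by $\Omega$, converges to $\Lambda_{j_0}(x')$ uniformly on a complex neighborhood of $x^*$, for any number of additional small atoms.

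By Lemma 7(b), its logarithm is strictly concave in the $N+L$ main atoms on a fixed neighborhood. By symmetry, the cluster atoms of $x$ are therefore equal. Lemma 2 applies to $N\log(F/F(0))$ with constants independent of $\lambda$, and shows that $x$ does not beat the candidate. ∎

## VI. INTEGER PREVALENCES

It remains to find an admissible sequence whose jets are adapted *exactly*.

### A. The jet as a polynomial in the data

Let $\lambda$ be a large prime and let the nodes be rational. Divide all atoms by $\lambda$, but continue to measure $t$ in the old units. Let $I$ be the set of $N+L$ cluster and control atoms. Write their values as $v_le^{\theta_l}$, with $v_l=w_l/\lambda$, where all cluster atoms share the index $0$.

For a nonempty *block* $B\subseteq I$, let $v_B$ be the product of its $v_l$, and $\theta_B$ the sum of its $\theta_l$. For generic nodes, $v_B$ determines $B$ up to permutations of the cluster. The *data* of $S$ is the vector $\sigma$ with coordinates

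$$\sigma_{B,i}=\sum_{a>A_0}\varphi_aa^iv_B^a,\qquad0\le i\le R,$$

one for each $i$ and each distinct $v_B$. Thus $S(v_Be^{\theta_B})\equiv\sum_i\sigma_{B,i}\theta_B^i/i!$.

Call a symbol *light* if its multiplicity is at most $A_0$, and *heavy* otherwise. Within a jet, the atoms $z$ take only light symbols. Sort the assignments of symbols to atoms by the set $D\subseteq I$ of atoms that take no heavy symbol. This gives

$$\frac Z{(S(1)-j_0)!}\equiv\sum_{D\subseteq I}K_DW_{I\setminus D}.\tag{10}$$

Here, by Möbius inversion on set partitions,

$$W_E=\sum_{\text{partitions of }E}\ \prod_{\text{blocks }B}(-1)^{|B|-1}(|B|-1)!\,S(v_Be^{\theta_B}).$$

The factor $K_D$ sums over the partial injective assignments of light symbols to the atoms of $D$ and $z$. An assignment of $k$ symbols contributes its monomial divided by $(\varphi_0-|D|+k)!$, and contributes zero if this argument is negative.

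Formula (10) also makes sense for real heavy prevalences. We use two of its features.

- Since $j_0>L$, we have $K_D=0$ for $|D|\ge N$. So every term has a block that meets the cluster.
- For a set $C$ of controls, (10) is affine in $\sigma_{I\setminus C,i}$. Its coefficient is a nonzero constant times $\theta_{I\setminus C}^i\,Z_C$, where
$$Z_C=\sum_{D\subseteq C}K_DW_{C\setminus D}$$
involves only blocks of controls.

Call $\sigma$ *regular* if the $Z_C$ span the jets in $(\theta_1,\ldots,\theta_L,t)$. Then the products $\theta_{I\setminus C}^iZ_C$ span all jets, by induction on the degree in $\theta_0$.

**Lemma 12.** *If $L$ is large in terms of $R$, the rational nodes avoid a proper algebraic set, and $\lambda$ is large, then the nonregular data have codimension at least $2L$.*

*Proof:* We first obtain all jets in $t$. Let $D$ be a set of $R$ controls, and expand $K_D$ at $\theta=0$ in the monomial symmetric functions of $z$. Consider the one with $\kappa_a$ exponents equal to $a$. Put $n_0=\varphi_0+\sum\kappa_a$, and $n_a=\varphi_a-\kappa_a$ for $1\le a\le R$. Its coefficient is a polynomial in $(v_l)_{l\in D}$. Up to a nonzero factor depending only on $\kappa$, a monomial of this polynomial with $r_a$ exponents equal to $a$, all at most $R$, has coefficient

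$$\prod_{a=0}^Rn_a(n_a-1)\cdots(n_a-r_a+1),\qquad \sum_ar_a=R.$$

Since $\sum n_a$ is a constant that is at least $R$, these products span all polynomials of degree at most $R$ in $\kappa$. Such polynomials interpolate arbitrary values on $\{\kappa\geq 0:\sum\kappa_a\le R\}$. So the coefficients belonging to different $\kappa$ are linearly independent polynomials in $(v_l)_{l\in D}$.

Let $R'$ be the dimension of the space of jets in $t$. For $R'$ disjoint sets $D$, the determinant of these coefficients is therefore a nonzero polynomial. It does not vanish at $v=w/\lambda$ for generic $w$ and large $\lambda$. Call the union of these sets a *bank*, and fix $R+1$ disjoint banks.

Fix $\sigma$. At $\theta=0$, the $Z_D$ with $D$ inside a bank are unitriangular combinations of the $K_D$, so they span the jets in $t$. Every monomial of degree at most $R$ in $\theta_1,\ldots,\theta_L$ avoids some bank. By descending induction on the degree in $\theta$, the products

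$$Z_{D_0}\,\theta_{D_1}^{i_1}\cdots\theta_{D_R}^{i_R}\tag{11}$$

span the jets in $(\theta_1,\ldots,\theta_L,t)$. Here $D_0$ lies in a bank, $D_1,\ldots,D_R$ are disjoint, possibly empty, sets of controls outside that bank, and $\sum i_k\le R$.

We select $2L$ bases of products (11) greedily. We require that no $D_k$, $k\ge1$, of one product be contained in the union $C=D_0\cup\cdots\cup D_R$ of another. Take a nonzero functional annihilating the current partial basis. Fix a bank, $D_0$ and exponents for which it does not vanish identically on (11). Put each control outside the bank into one of $D_1,\ldots,D_R$, or into none, uniformly and independently.

The value of the functional is a nonzero sum of functions of at most $R$ of these choices. It is thus nonzero with probability at least $(R+1)^{-R}$. Indeed, take a maximal set of variables occurring in its Fourier expansion; every restriction of the other variables leaves a nonzero function.

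Except with probability exponentially small in $L$, each of the $R+1$ classes has at least $L/(2R+2)$ elements. For each earlier product with this property, a forbidden containment also has exponentially small probability. Only $O(L^{R+1})$ products are needed, so the selection succeeds for large $L$.

For each product in the $e$th basis, add $s_e$ to the $R$ coordinates $\sigma_{D_k,i_k}$. The associated $Z_C$ then depends on $s_e$ and on no other $s_{e'}$. Its coefficient of $s_e^R$ is a nonzero multiple of (11), and it has no higher powers of $s_e$. So the determinant of the $Z_C$ in the $e$th family is a nonzero polynomial in $s_e$ alone. This remains true for starting data near $\sigma$. Near $\sigma$, the nonregular set therefore meets each translate of a $2L$-dimensional subspace in a finite set. ∎

We fix $L>R'$ large enough for Lemmas 7 and 12.

### B. A real solution

Let $\Pi(v)$ be the product of $(b_Bv-a_B)^{R+1}$ over the distinct $v_B=a_B/b_B$, written in lowest terms. A polynomial has zero data exactly when $\Pi$ divides it. For large primes $\lambda$:

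- $\Pi(0)$ is a nonzero integer independent of $\lambda$, and $\Pi=\Pi(0)\pmod\lambda$;
- $\Pi(1)\neq0$;
- the absolute values of the coefficients of $\Pi$ sum to at most $\lambda^K/4$, where $K$ depends only on $N,L,R$.

Fix $A_1>\max(A,A_0+K+3)$ and $A_2=A_1+(R+1)(L+1)$.

Let $\epsilon>0$. By Lemma 7(c) and (d), we can choose generic rational nodes and a polynomial $\bar h=\sum_{A_0<a\le A_2}c_au^a$, both within $\epsilon$ of those of the model, with all $c_a>0$ and $J=(0,T)$. To do so, move the nodes slightly, add small positive coefficients above degree $A$, and correct with the original coefficients. For small $\epsilon$, $J$ is a submersion in $c_{A_1},\ldots,c_{A_2}$, since these control the Taylor polynomials at the nodes.

Keep these choices fixed and let $\lambda\to\infty$. Put $\rho_0=\lambda^{-A_0-1/2}$, and define $S$ as follows.

- For $A_0<a<A_1$, let $\varphi_a$ be a multiple of $\Pi(0)^{A_1}$ nearest to $\rho_0\lambda^ac_a$.
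- For $A_1\le a\le A_2$, let $\varphi_a=\rho_0\lambda^a\tilde c_a$, with real parameters $\tilde c_a$ near $c_a$.
- For $A_2<a\le\lambda-2$, let $\varphi_a=\lambda^{K+1}$.
- Determine $\varphi_{\lambda-1}$ and $\varphi_\lambda$ by letting $S(1)$ and $\lambda S(1)-S'(1)$ be multiples of $\Pi(1)^2$ nearest to $\rho_0e^\lambda$ and $\lambda^{A_2+2K+3}$, respectively.

Then $\varphi_{\lambda-1}\sim\lambda^{A_2+2K+3}$ and $\rho\sim\rho_0$. Every $\varphi_a$ with $A_1\le a\le\lambda$ is at least $\lambda^{K+1}$. On $[0,\lambda/2]$, the terms with $A_2<a\le\lambda-2$ contribute $o(u^{A_2+1})$ to $h_\lambda$. The last two terms contribute $O(ue^{-c\lambda})$ to $e^{-u}h_\lambda$. So when $\tilde c\to c$, the admissibility conditions hold with $\bar h$ in place of $h$.

In (10), a one-atom block contributes $\rho h_\lambda(w_le^{\theta_l})$, and a larger block contributes $O(\rho^{|B|}\lambda^{-1/2})$. Terms with $|I\setminus D|<j_0$ vanish. A term with $|I\setminus D|=j_0+i$ leaves at most $i$ light symbols unassigned, so it has relative order at most $(\rho\lambda^{A_0})^i\sim\lambda^{-i/2}$.

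Hence the jet of $F/F(0)$ converges to the corresponding normalized jet of $\Lambda_{j_0}$, together with its derivatives in $\tilde c$. The implicit function theorem gives parameters $\tilde c\to c$ for which the jet is adapted. Call this real polynomial $S^*$, and its data $\sigma^*$.

From now on $S(1)$ and $S'(1)$, and hence $m$ and $n$, are fixed. The jet is then a function of $\sigma$, and $J$ is a submersion at $\sigma^*$.

### C. Rounding the data

Let $\Delta(v)=v^{A_1}(v-1)^2$. Every data vector is that of $\Delta U$ for a unique $U$ with $\deg U<\deg\Pi$. This linear correspondence and its inverse have fixed size and rational entries of $O(\log\lambda)$ bits. So there are a constant $K'$ and an integer $q_1=\lambda^{O(1)}$ with two properties:

- data of size at most $\lambda^{-K'}$ give a polynomial $\Delta U$ with coefficients at most 1 in modulus;
- data with coordinates in $q_1\lambda^{-e}\mathbb Z$ give $U\in\lambda^{-e}\mathbb Z[v]$.

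Near $\sigma^*$, the adapted data form a manifold of codimension $L+R'<2L$. By Lemma 12 it has regular points arbitrarily close to $\sigma^*$. At such a point, select coordinates $\sigma_{I\setminus C,i}$ whose coefficients in (10) form a basis of the jets, and call them $\sigma^{(1)}$. Let $\sigma^{(2)}$ be the coordinates of blocks of controls, and $\sigma^{(3)}$ the rest. By the two features noted after (10), its right side is

$$\Phi(\sigma^{(2)})\,\sigma^{(1)}+Z'(\sigma^{(2)},\sigma^{(3)}).$$

Here $\Phi$ is a square matrix that is invertible at this point, and every monomial of $Z'$ contains a coordinate of $\sigma^{(3)}$.

Multiply (1) by the jet of $|x|^n$, normalized to have constant term 1. Adaptedness then takes the form

$$\Phi(\sigma^{(2)})\,\sigma^{(1)}+Z'(\sigma^{(2)},\sigma^{(3)})=\Psi(\gamma)\,\xi.\tag{12}$$

Here $\gamma$ lists the coefficients of $Y$, the vector $\xi$ lists $\xi_0$ and the coefficients of the $Q_{ik}$, and $\Psi$ is a matrix of polynomials. The number of unknowns and the degrees are independent of $\lambda$. The coefficients are rational with $O(\lambda)$ bits.

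Add an unknown equal to $1/\det\Phi$, and require $\sigma$ to lie in a rational box around $\sigma^*$, contained in the ball of radius $\lambda^{-K'}/2$ and described by $O(\log\lambda)$ bits. The system has a real solution. A nonempty semialgebraic set defined with a fixed number of variables and polynomials, fixed degrees, and $\tau$-bit integer coefficients has a point of norm $2^{O(\tau)}$ [13]. So we may take a solution with all unknowns bounded by $e^{O(\lambda)}$.

Let $C$ be a large constant. We round this solution in two steps.

1. Approximate $\sigma^{(2)}$ and $\gamma$ within $e^{-C\lambda}$ by elements of $q_1\lambda^{-e}\mathbb Z$, with $e=O(\lambda/\log\lambda)$. Equation (12) now expresses $\sigma^{(1)}$ as a polynomial in $(\xi,\sigma^{(3)})$ *with no constant term*. Its coefficients have a common denominator $q_2=e^{O(\lambda)}$.
2. Approximate $\xi$ and $\sigma^{(3)}$ within $e^{-C\lambda}$ by elements of $q_1q_2\lambda^{-e'}\mathbb Z$, with $e'=O(\lambda/\log\lambda)$. Define $\sigma^{(1)}$ by (12).

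The resulting data $\sigma'$ satisfy (12) exactly, with rational $Y$. Their coordinates lie in $q_1\lambda^{-e''}\mathbb Z$, with $e''=O(\lambda/\log\lambda)$. The change in $\sigma^{(1)}$ is $e^{O(\lambda)-C\lambda}$, where the implied constant does not depend on $C$. So for large $C$, the data $\sigma'$ are within $\lambda^{-K'}$ of $\sigma^*$.

### D. Proof of Theorem 3

We turn $\sigma'$ into integer prevalences. The coefficients of $S^*$ below degree $A_1$ are multiples of $\Pi(0)^{A_1}$. The values of $S^*$ and its derivative at 1 are multiples of $\Pi(1)^2$. Also $v^{A_1}$ and $(v-1)^2$ are comaximal in $\mathbb Z[v]$. Hence there is $U_0\in\mathbb Z[v]$ of bounded degree with $\Pi U_0=S^*\pmod\Delta$.

Let $U\in\lambda^{-e''}\mathbb Z[v]$, with $\deg U<\deg\Pi$, be such that $\Delta U$ has data $\sigma'$. Since $\Pi$ is a nonzero constant modulo $\lambda$, there is $G\in\mathbb Z[v]$ of degree at most $\deg\Pi$ with $\lambda G=1\pmod\Pi$. Then

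$$S_1=\Pi U_0+\Delta\,(\lambda G)^{e''}U$$

is an integer polynomial of degree $O(\lambda/\log\lambda)<\lambda$. It has data $\sigma'$ and is congruent to $S^*$ modulo $\Delta$.

By the choice of $K'$, there is also a real polynomial $S_2$ of degree $\lambda$, with the same data and congruence class, whose coefficients are within 1 of those of $S^*$. Thus $S_2-S_1=\Delta\Pi U_2$ for a real polynomial $U_2$. Round the coefficients of $U_2$ to the nearest integers, obtaining $U_3$, and set

$$S=S_1+\Delta\Pi U_3.$$

This integer polynomial has data $\sigma'$. It has the same coefficients below degree $A_1$ as $S^*$, and the same value and derivative at 1. Its other coefficients differ from those of $S^*$ by at most $\lambda^K+1$. They are therefore positive, with relative change $O(1/\lambda)$. So $S$ defines a pattern whose jet is adapted.

Let $\epsilon\to0$, choosing the prime $\lambda$ large enough for each $\epsilon$. The patterns form an admissible sequence, and the nodes converge to those of the model. Lemma 11 gives condition 1 of Theorem 3 for the rational candidate. For condition 2, substitute $\theta=Y(t)$ in (1), replace each $w_le^{Y_l(t)}$ by its jet, and take $c=1/N$. ∎
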